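\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\setlist[enumerate,1]{label=(\alph*)}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}

\title{\scshape Optimal auctions for nearly rational bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A nearly rational agent is one who may forgo a gain of up to $\eps$. In the standard linear setting with independent private values and at least two agents, we find the best profit guarantee across all $\eps$-equilibria, exactly and for every $\eps$, allowing any finite (or compact and continuous) mechanism. It is Myerson's profit on an optimally chosen finite grid of prices, less $\eps$ for each grid price below an agent's value. We also solve the problem when $\eps$ bounds only the average mistake. With one good, two bidders and small $\eps$, a discrete auction that pays a premium for higher bids comes arbitrarily close to the first guarantee, whatever the bidders believe. With one good and symmetric, smooth and regular values, such auctions lose revenue of order $\eps^{2/3}$ under arbitrary beliefs, with the optimal constant, whereas the best strategy-proof auctions lose order $\eps^{2/5}$.
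\end{abstract}

\section{Introduction}

An incentive can be strict and yet too faint to act on. The second-price auction has an equilibrium in which one bidder bids very high, her rivals bid zero, and the seller earns nothing. Escudé and Sinander (2020) show that an arbitrarily small modification of any strategy-proof auction makes truthful bidding strictly dominant, which destroys such equilibria. But if the modification is small, then so is the gain from deviating. Bidders who overlook gains of a cent may carry on as before.

In this paper, we ask what it costs to provide incentives of a \emph{given} strength, and how best to provide them. Two or more agents have independent private values and linear payoffs, and may make any mistake that costs them at most $\eps$. The principal may use any finite (or compact and continuous) mechanism with voluntary participation, and judges it by her expected profit in its worst $\eps$-equilibrium. She cannot appeal to the revelation principle, which preserves only one equilibrium.

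We solve this problem in §\ref{sec:main}, for every $\eps$ and all atomless full-support distributions on $[0,1]$. The best guarantee is
\[
\max_{\text{finite price grids}}
\left\{
\begin{array}{c}\text{Myerson's profit when values}\\ \text{are rounded down to the grid}\end{array}
-\;\eps\times
\begin{array}{c}\text{expected number of grid}\\ \text{prices below agents' values}\end{array}
\right\}.
\]
We also solve the problem in which only each agent's \emph{average} mistake is bounded by $\eps$. In that case, Myerson's virtual values are replaced by their moving averages.

The formula suggests a simple way to sell a single good: offer a finite ladder of bids, and pay every bidder a premium just above $\eps$ for each rung that he climbs. We show in §\ref{sec:premium} that such auctions do not rely on equilibrium. With two bidders and $\eps$ below an explicit threshold, they come arbitrarily close to the best guarantee whatever the bidders believe about each other. With $n$ bidders and any $\eps$, their shortfall from Myerson's revenue can be brought down to essentially $n$ times the least possible.

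In §\ref{sec:rates}, we specialise further to symmetric bidders with a smooth regular distribution. The least possible shortfall is then asymptotic to $C\eps^{2/3}$ for an explicit $C$, and premium auctions achieve this under arbitrary beliefs, for any number of bidders. Under arbitrary beliefs, the best strategy-proof auctions, strict or not, fall short by order $\eps^{2/5}$. Strict strategy-proofness is thus free in the limit, but it is an unboundedly more expensive way to get there.

\section{Environment}
\label{sec:environment}

A principal faces $n\ge2$ agents. She picks an allocation $x$ from a non-empty compact set $\mathcal X\subseteq[0,1]^n$ and collects payments $p^i\in\R$, earning profit $\sum_i p^i-c(x)$. Disposal is free: $\mathcal X$ contains every non-negative vector below one of its elements, and the cost $c$ is continuous and increasing.\footnote{`Increasing' and `decreasing' are meant in the weak sense. We drop the agent's superscript when discussing a single agent.} The \emph{single-unit auction} is the case in which $c=0$ and $\mathcal X=\{x\ge0:\sum_i x^i\le1\}$.

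Agent $i$'s payoff is $x^it^i-p^i$. Types $t^i\in[0,1]$ are private and independent, with atomless full-support distributions $F^i$. The \emph{quantile} $q^i=1-F^i(t^i)$ is uniform on $[0,1]$. Write $v^i(q)$ for the type at quantile $q$, with $v^i(q)=0$ for $q>1$, and $R^i(q)=qv^i(q)$ for the revenue curve.

A \emph{mechanism} consists of compact metric action spaces $A^i$ and a continuous map $(X,P):\prod_iA^i\to\mathcal X\times\R^n$. Each agent must have an action that gives him $X^i=P^i=0$ whatever the others do. Any finite action spaces are allowed.\footnote{Compactness and continuity exclude devices such as integer games, which remove equilibria by denying agents a best reply. See Jackson (1992).} A \emph{strategy} maps an agent's own type to a distribution over his actions, and agents randomise independently.

Given the others' strategies, let $y(a)$ and $p(a)$ be an agent's expected allocation and payment from action $a$. The \emph{loss} of type $t$ from this action is
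\[
\ell(a,t)=U(t)-[ty(a)-p(a)],\qquad\text{where}\quad U(t)=\max_{a'}\,[ty(a')-p(a')].
\]
Note that $U(0)\ge0$, and that $\ell(a,\cdot)$ is convex and $1$-Lipschitz.

Fix $\eps>0$. A strategy profile is an \emph{$\eps$-equilibrium} iff each agent's loss is at most $\eps$ with probability one. It is an \emph{ex-ante $\eps$-equilibrium} iff each agent's expected loss is at most $\eps$. The principal's best guarantee is
\[
G(\eps)=\sup_{\text{mechanisms}}\ \inf_{\eps\text{-equilibria}}\ \E(\text{profit}),
\]
and $G_{\mathrm{ea}}(\eps)$ is defined in the same way using ex-ante $\eps$-equilibria.

\begin{remark}
The $\eps$-equilibria are precisely the Bayes--Nash equilibria of the games in which each agent's payoff has an extra term in $[0,\eps]$ that depends on his own action and type. (Given an $\eps$-equilibrium, take this term to be $\min\{\ell,\eps\}$.) So $G(\eps)$ is also the best guarantee against fully rational agents whose payoffs are slightly misspecified.
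\end{remark}

We shall need Myerson's (1981) formula, in the revenue-curve form of Bulow and Roberts (1989). Call $\rho:[0,1]\to\R$ a \emph{curve} iff $0\le\rho(q)\le q$ and $\rho(1)=0$. Its \emph{majorant} $\widehat\rho$ is the least increasing concave function above it. The majorant vanishes at zero, and its right derivative $\phi_\rho$ takes values in $[0,1]$. For a profile $\rho=(\rho^1,\dots,\rho^n)$ of curves, let
\[
M(\rho)=\E\max_{x\in\mathcal X}\Bigl[\sum_i\phi_{\rho^i}(q^i)\,x^i-c(x)\Bigr].
\]
Myerson's optimal profit is $M^\star=M(R^1,\dots,R^n)$. The functional $M$ is continuous under uniform convergence of the majorants, since the derivatives of convergent concave functions converge almost everywhere.

\section{Strictness costs $\eps$ per rung}
\label{sec:main}

A \emph{grid} for an agent is a finite set $Q\subseteq[0,1]$ of quantiles, which we think of as the set $v(Q)$ of prices. Let
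\[
R_Q=R\,\1_Q\qquad\text{and}\qquad N(Q)=\sum_{q\in Q}q .
\]
Then $M(R^1_{Q^1},\dots,R^n_{Q^n})$ is Myerson's profit when each type is rounded down to a grid price (or to zero), and $N(Q)$ is the expected number of grid prices below the agent's type.

\begin{theorem}
\label{thm:main}
For every $\eps>0$,
\[
G(\eps)=\max_{Q^1,\dots,Q^n}\Bigl[M\bigl(R^1_{Q^1},\dots,R^n_{Q^n}\bigr)-\eps\sum_iN(Q^i)\Bigr].
\]
The maximum is attained by grids with at most $1/\eps$ points each. Finite mechanisms suffice to approach this guarantee.
\end{theorem}

For average mistakes, define the curves $R_0=0$ and
\[
R_\lambda(q)=\lambda\int_q^{q+q/\lambda}v\qquad\text{for }\lambda>0 .
\]
The slope $R_\lambda'(q)$ is the average slope of $R$ over $[q,q+q/\lambda]$, so it is a moving average of virtual values.

\begin{theorem}
\label{thm:exante}
For every $\eps>0$,
\[
G_{\mathrm{ea}}(\eps)=\sup_{\lambda^1,\dots,\lambda^n\ge0}\Bigl[M\bigl(R^1_{\lambda^1},\dots,R^n_{\lambda^n}\bigr)-\eps\sum_i\lambda^i\Bigr].
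\]
Finite mechanisms suffice to approach this guarantee.
\end{theorem}

We prove the two theorems in parallel. We first find a bad equilibrium in an arbitrary mechanism, then build mechanisms whose equilibria are at most slightly worse.

\subsection{Every mechanism has a bad equilibrium}

Fix a mechanism. Give each agent a compact metric space of \emph{plans}, each of which specifies a strategy, in such a way that the distribution of his action is continuous in the plan. For each profile $\mu$ of distributions of the others' actions, designate a non-empty set of plans as \emph{admissible}.

\begin{lemma}
\label{lem:fixed}
Suppose that for each agent, the set of admissible pairs $(\mu,\text{plan})$ is closed. Suppose also that each plan is measurably associated with a curve $\rho$ and a number $z\ge0$ such that, whenever the plan is admissible, following it yields
\begin{equation}
\label{eq:account}
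\E\,p(a)\le\E[\phi_\rho(q)\,y(a)]-z .
\end{equation}
Then the agents can draw plans at random, independently of each other and of their types, so that the plans drawn are almost surely admissible and expected profit is at most $\E[M(\rho^1,\dots,\rho^n)-\sum_iz^i]$.
\end{lemma}

\begin{proof}
Map each profile of lotteries over plans to the set of profiles of lotteries that are concentrated on the plans admissible against it. This correspondence has non-empty convex values, and its graph is weakly closed by the portmanteau theorem. Its domain is compact and convex, so it has a fixed point by the Kakutani--Fan--Glicksberg theorem (Glicksberg, 1952).

At the fixed point, average \eqref{eq:account} over plans and sum over agents. By independence, expected profit is at most
\[
\E\Bigl[\sum_i\phi_{\rho^i}(q^i)X^i-c(X)-\sum_iz^i\Bigr].
\]
Conditional on the plans, the quantiles are independent and uniform, and $X$ lies in $\mathcal X$. The bound follows.
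\end{proof}

In the first bad equilibrium, an agent sticks with a lower type's action for as long as he can tolerate it.

\begin{proof}[Proof of Theorem \ref{thm:main}, upper bound]
A plan consists of an integer $K\ge0$, thresholds $0=b_0<b_1<\dots<b_K\le1$ at least $\eps$ apart, and actions $a_0,\dots,a_K$. It tells type $t$ to play $a_k$ for the largest $k$ with $b_k\le t$. Since $K\le1/\eps$, the plans form a compact space. Call a plan admissible iff
\[
\ell(a_k,b_k)=0\ \text{ for }k\ge0,\qquad
\ell(a_{k-1},b_k)=\eps\ \text{ for }k\ge1,\qquad
\ell(a_K,1)\le\eps .
\]
These conditions are closed. By convexity of $\ell(a_k,\cdot)$, they imply that no type loses more than $\eps$.

Admissible plans exist. Start from $b_0=0$, and let $a_k$ be optimal for type $b_k$. If $\ell(a_k,1)\le\eps$, stop. Otherwise choose $b_{k+1}>b_k$ with $\ell(a_k,b_{k+1})=\eps$. The Lipschitz property gives $b_{k+1}\ge b_k+\eps$, so the process ends.

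Take an admissible plan, and write $y_k=y(a_k)$, $q_k=1-F(b_k)$ and $Q=\{q_1,\dots,q_K\}$. Revealed preference gives $y_k\ge y_{k-1}$. We have $p(a_0)=-U(0)\le0$ and
\[
p(a_k)-p(a_{k-1})=b_k(y_k-y_{k-1})-\eps .
\]
This increment is paid with probability $q_k$, so
\[
\E\,p(a)\le\sum_{k\ge1}\widehat{R_Q}(q_k)(y_k-y_{k-1})-\eps N(Q)
=\E\bigl[\phi_{R_Q}(q)(y(a)-y_0)\bigr]-\eps N(Q).
\]
Thus \eqref{eq:account} holds with $\rho=R_Q$ and $z=\eps N(Q)$.

Lemma \ref{lem:fixed} now supplies an $\eps$-equilibrium whose profit is at most the supremum of the theorem's objective over grids with at most $1/\eps$ points. This supremum is attained: if grids are written as lists of fixed length, with repetitions counted in $N$, then the objective is continuous on a compact set, and deleting repetitions cannot lower it.
\end{proof}

In the second bad equilibrium, an agent behaves as if his quantile were larger by a constant factor.

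\begin{proof}[Proof of Theorem \ref{thm:exante}, upper bound]
Let $s_\beta(q)=v(q/\beta)$ for $\beta\in(0,1]$, and $s_0=0$. A plan consists of a number $\beta\in[0,1]$ and a joint distribution of $(q,a)$ under which $q$ is uniform. Call it admissible iff
\[
\E\,\ell(a,s_\beta(q))=0\qquad\text{and}\qquad\E\,\ell(a,v(q))\le\eps,\ \text{ with equality if }\beta>0 .
\]
These conditions are closed, because each $s_\beta$ is continuous, $\beta\mapsto s_\beta$ is continuous in $L^1$, and $\ell$ is Lipschitz in the type.

To see that admissible plans exist, select measurably an optimal action $a(t)$ for each type. Its expected allocation and payment are continuous in $t\in(0,1)$ except at the countably many kinks of $U$. By bounded convergence, $\int_0^1\ell(a(s_\beta(q)),v(q))\dd q$ is therefore continuous in $\beta$. It vanishes at $\beta=1$. So either it is at most $\eps$ at $\beta=0$, or it equals $\eps$ at some $\beta\in(0,1)$.

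Take an admissible plan. It has $\beta<1$; let $\lambda=\beta/(1-\beta)$. We claim that \eqref{eq:account} holds with $\rho=R_\lambda$ and $z=\lambda\eps$. If $\beta=0$, this is because $p(a)=-U(0)\le0$. Otherwise, we have $p(a)=s_\beta y(a)-U(s_\beta)$ almost surely, and $\E\,U(s_\beta)=\beta\,\E\,U(v)+(1-\beta)U(0)$. Since $R_\lambda'=(1+\lambda)s_\beta-\lambda v$, it follows that
\[
\E\,p(a)+\lambda\eps
=\E\bigl[(1+\lambda)p(a)+\lambda U(v)-\lambda vy(a)\bigr]
=\E[R_\lambda'(q)y(a)]-U(0).
\]
Let $y^\circ(q)$ be the right derivative of $U$ at $s_\beta(q)$ for $0<q<\beta$, and zero for $q\ge\beta$. Almost surely $y(a)=y^\circ(q)$ when $q<\beta$, while $R_\lambda'(q)\le0$ when $q\ge\beta$. Hence
\[
\E[R_\lambda'\,y(a)]\le\E[R_\lambda'\,y^\circ]\le\E[\phi_{R_\lambda}y^\circ]\le\E[\phi_{R_\lambda}y(a)].
\]
The middle inequality holds because $R_\lambda\le\widehat{R_\lambda}$ and $y^\circ$, being decreasing, is almost everywhere a mixture of indicators of intervals $[0,q]$. This proves the claim, and Lemma \ref{lem:fixed} completes the argument.
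\end{proof}

\subsection{The bounds are tight}

Fix curves $\rho^1,\dots,\rho^n$ that vanish outside finite sets. For a given agent, let $q_1>\dots>q_K$ be the kinks of $\widehat\rho$ in $(0,1)$, and set $q_0=1$ and $q_{K+1}=0$. We have $\widehat\rho=\rho$ at each kink, and the slopes $\phi_k$ of $\widehat\rho$ on $(q_{k+1},q_k)$ satisfy $0=\phi_0<\phi_1<\dots<\phi_K$. Call $k$ the \emph{sincere rung} of the quantiles in $(q_{k+1},q_k]$.

For each profile of rungs, let $x^\star(k^1,\dots,k^n)$ maximise $\sum_i\phi^i_{k^i}x^i-c(x)$. By free disposal, we may give nothing to agents on rung $0$. By revealed preference, each agent's allocation is increasing in his own rung.

Let $y_k$ be an agent's expected allocation on rung $k$ when the others are sincere, and let $\Delta y_k=y_k-y_{k-1}$. Summation by parts shows that for any Lipschitz $g$ with $g(0)=0$,
\begin{equation}
\label{eq:parts}
\E[g'(q^i)\,x^i]=\sum_{k\ge1}g(q^i_k)\,\Delta y^i_k .
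\end{equation}
This holds for any rule that depends only on rungs and gives nothing on rung $0$. For the rule $x^\star$, it yields
\begin{equation}
\label{eq:M}
M(\rho)=\sum_i\sum_{k\ge1}\rho^i(q^i_k)\,\Delta y^i_k-\E\,c(x^\star).
\end{equation}
Since $\Delta y_k\ge0$, it also shows that replacing $\rho$ by curves with higher majorants cannot lower $M$.

The next lemma says that the principal can fix how \emph{often} each rung is chosen, by letting the agents set each other's prices.

\begin{lemma}
\label{lem:monitor}
For any $\delta>0$, there is a finite mechanism in which each agent's action includes a choice of rung, the allocation is given by $x^\star$, and the following holds for every agent in every ex-ante $\eps$-equilibrium. Let $\tilde q_k$ be the probability that he chooses rung $k$ or higher, and $\tilde y_k$ his expected allocation on rung $k$. Then $|\tilde q_k-q_k|\le\delta$ for all $k$. Moreover, there are prices $p_0=0,p_1,\dots,p_K$ such that, with $k$ denoting his chosen rung, his expected payment is at least $\E\,p_k-\delta$ and his loss is at least
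\[
\max_j\,[t\tilde y_j-p_j]-[t\tilde y_k-p_k].
\]
\end{lemma}

\begin{proof}
Arrange the agents in a circle, and let each be monitored by his predecessor. Fix an agent, let $\pi_k=q_k-q_{k+1}>0$, and let $T$ be large. Besides his own rung, the monitor chooses $s_j\in\{-1,0,1\}$ for each rung $j\ge1$ of the agent. If the agent chooses rung $k$, then he pays $Ts_k$ (where $s_0=0$), and the monitor receives
\[
T\sum_{j\ge1}s_j\bigl(\1_{\{k=j\}}-\pi_j\bigr).
\]
Anyone can opt out by choosing rung $0$ and setting all of his own signals to zero.

Fix an ex-ante $\eps$-equilibrium. Let $p_k=T\,\E s_k$, and let $\pi_k+e_k$ be the probability that the agent chooses rung $k$. Everyone's loss is the sum of a loss from his rung, which is the expression in the lemma, and a non-negative loss from his signals. The monitor's expected loss from his signals and the agent's from his rung are each at most $\eps$, so
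\[
\sum_{k\ge1}\bigl(T|e_k|-p_ke_k\bigr)\le\eps
\qquad\text{and}\qquad
\sum_{k\ge0}(\pi_k+e_k)p_k-\min_jp_j-1\le\eps .
\]
Adding these gives
\[
T\sum_{k\ge1}|e_k|+\sum_{k\ge0}\pi_k\bigl(p_k-\min_jp_j\bigr)\le1+2\eps .
\]
Hence $\sum_{k\ge1}|e_k|\le(1+2\eps)/T$ and, since $p_0=0$, $|p_k|\le(1+2\eps)/\min_j\pi_j$. The monitor's expected receipts $\sum_{k\ge1}p_ke_k$ are thus $O(1/T)$, uniformly over equilibria. Take $T$ large enough.
\end{proof}

Below, we take $\delta$ small enough that $1>\tilde q_1>\dots>\tilde q_K>0$. As $\delta\to0$, the quantities $\tilde q_k$, $\tilde y_k$ and the expected cost converge to their sincere values, uniformly over equilibria. It remains to show that prices cannot be low, since too many types would then climb.

\begin{proof}[Proof of Theorem \ref{thm:main}, lower bound]
Fix any grids, and apply Lemma \ref{lem:monitor} to the curves $R^i_{Q^i}$. Consider an $\eps$-equilibrium, an agent, and a rung $k\ge1$. He chooses a rung below $k$ with probability $1-\tilde q_k$. So some rung $j<k$ is chosen, at a loss of at most $\eps$, by types that are above or arbitrarily close to $v(\tilde q_k)$. Since $\tilde y$ is increasing,
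\[
p_k-p_j\ge v(\tilde q_k)(\tilde y_k-\tilde y_j)-\eps\ge\sum_{l=j+1}^k\bigl[v(\tilde q_l)\Delta\tilde y_l-\eps\bigr].
\]
Induction on $k$ gives $p_k\ge\sum_{l=1}^k[v(\tilde q_l)\Delta\tilde y_l-\eps]$, so that
\[
\E\,p_k\ge\sum_{l\ge1}\bigl[R(\tilde q_l)\Delta\tilde y_l-\eps\tilde q_l\bigr].
\]
Sum over agents, subtract the cost, and let $\delta\to0$. The kinks belong to the grids, so by \eqref{eq:M}, the limit is at least $M(R^1_{Q^1},\dots,R^n_{Q^n})-\eps\sum_iN(Q^i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exante}, lower bound]
Fix $\lambda^1,\dots,\lambda^n$. For each agent, let $\beta=\lambda/(1+\lambda)$ and pick a finite $Q\subseteq(0,\beta)$. Apply Lemma \ref{lem:monitor} to the curves $\rho=R_\lambda\1_Q$, with $\delta$ small enough that $\tilde q_l<\beta$ for all $l\ge1$.

Consider an ex-ante $\eps$-equilibrium and an agent with $\lambda>0$, and write $S(q)=\int_0^qv$. His expected payoff from his rung is at most $\sum_{l\ge1}S(\tilde q_l)\Delta\tilde y_l-\E\,p_k$. He could instead choose rung $l$ or higher iff $q\le\tilde q_l/\beta$. This scales the probability of every rung $l\ge1$ by $1/\beta=1+1/\lambda$, and yields $\sum_{l\ge1}S(\tilde q_l/\beta)\Delta\tilde y_l-\E\,p_k/\beta$. The gain is at most $\eps$, so
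\[
\E\,p_k\ge\sum_{l\ge1}R_\lambda(\tilde q_l)\Delta\tilde y_l-\lambda\eps .
\]
This holds trivially if $\lambda=0$. Letting $\delta\to0$ and using \eqref{eq:M} gives $G_{\mathrm{ea}}(\eps)\ge M(\rho)-\eps\sum_i\lambda^i$. Finally, let $Q$ become dense in $(0,\beta)$. Since $R_\lambda$ is continuous, and is decreasing on $[\beta,1]$, the majorant of $R_\lambda\1_Q$ converges uniformly to that of $R_\lambda$.
\end{proof}

\begin{remark}
An intermediate solution concept requires each \emph{type's} expected loss to be at most $\eps$. It agrees with $\eps$-equilibrium for pure strategies. With mixed strategies, its best guarantee lies between $G_{\mathrm{ea}}(\eps)$ and $G(\eps)$; we do not determine it.
\end{remark}

\section{A premium can replace equilibrium}
\label{sec:premium}

The mechanism of Lemma \ref{lem:monitor} uses large bets, and relies on agents holding correct beliefs. In the single-unit auction, to which we now restrict attention, much can be done without either.

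Call an action \emph{$\eps$-undominated} for a type iff its loss is at most $\eps$ under \emph{some} belief about the others' actions. The \emph{belief-free guarantee} of a mechanism is the infimum of expected revenue over the strategy profiles that almost surely use only such actions.\footnote{Strategies are as in §\ref{sec:environment}. An agent's belief may be wrong, and may vary with his type, but his action is not correlated with his rivals' types.} Every $\eps$-equilibrium is such a profile, so no mechanism has a belief-free guarantee above $G(\eps)$.

A \emph{premium auction} gives each agent a ladder of prices $b_1<\dots<b_K$. The rungs of all ladders are placed in one strict priority order, which ranks each agent's higher rungs above his lower ones. Each agent chooses a rung $k$, with $k=0$ meaning abstention. The bid with the highest priority wins, and the winner pays the price of the lowest rung with which he would have won. In addition, every agent receives $\gamma k$, win or lose.

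An agent's sincere rung is the highest whose price does not exceed his type. It beats every lower rung by at least $\gamma$, whatever the others do. So if $\gamma>\eps$, then nobody underbids. Agents may well \emph{over}bid in order to collect the premium. The question is whether the price rises by enough to pay for this.

\begin{theorem}
\label{thm:premium}
In the single-unit auction, let $B(\eps)$ be the supremum of the belief-free guarantees of premium auctions, and let $r^i$ maximise $t(1-F^i(t))$.
\begin{enumerate}
\item If $n=2$ and $\eps<\frac12\min_ir^i\cdot\min_iF^i(r^i)$, then $B(\eps)=G(\eps)$.
\item For every $n$ and $\eps$, we have $B(\eps)\ge G(n\eps)$, and hence $M^\star-B(\eps)\le n\,[M^\star-G(\eps)]$.
\end{enumerate}
\end{theorem}

In case (a), the principal gains nothing from knowing that the bidders' beliefs are correct. For uniform values, the condition is $\eps<1/8$.

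The proof is in appendix \ref{app:premium}. The idea is that a rung belongs to an optimal grid only if it raises more revenue than it costs in premia, and that it then also pays for itself when climbed by an overbidder.

\section{Strategy-proofness is expensive}
\label{sec:rates}

Call a single-unit auction \emph{symmetric and regular} iff the agents share a distribution $F$ whose density $f$ is strictly positive and continuously differentiable on $[0,1]$, and the virtual value $\psi(t)=t-(1-F(t))/f(t)$ has a strictly positive derivative on $[0,1]$. Let $r$ be the zero of $\psi$, and define
\[
C=\int_r^1\Bigl[\tfrac9{32}\,n^2(n-1)^2F^{n-2}(1-F)^2f^2\psi'\Bigr]^{1/3},
\qquad
J=\int_r^1F^{n-1}(1-F)\,\psi' .
\]
Let $B_{\mathrm{sp}}(\eps)$ be the supremum of the belief-free guarantees of direct mechanisms that are strategy-proof and ex-post individually rational. These need only be measurable, not continuous.

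\begin{theorem}
\label{thm:rates}
In a symmetric and regular single-unit auction, with $n$ and $F$ fixed, the following hold as $\eps\to0$.
\begin{enumerate}
\item Both $M^\star-G(\eps)$ and $M^\star-B(\eps)$ are asymptotic to $C\eps^{2/3}$.
\item $M^\star-G_{\mathrm{ea}}(\eps)$ is asymptotic to $n\sqrt{2J\eps}$.
\item $M^\star-B_{\mathrm{sp}}(\eps)$ lies between two positive multiples of $\eps^{2/5}$. The same is true if strategy-proofness is required to be strict.
\end{enumerate}
\end{theorem}

The proof is in appendix \ref{app:rates}. For two uniform bidders, the shortfalls in (a) and (b) are about $0.25\,\eps^{2/3}$ and $1.15\,\eps^{1/2}$. The premium auctions that achieve (a) take a single increasing list of prices and deal it out to the bidders in turn, so they treat identical bidders differently.

The reason for (c) is that a strategy-proof auction can motivate a bidder who expects to lose only by giving him a chance of winning. This misallocates the good, and it does little for types close to indifference. A premium deters underbidding by every type, and makes no attempt to deter overbidding.

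\begin{remark}
For $n\ge3$, we have determined the best belief-free guarantee only asymptotically, in the symmetric and regular case, and otherwise only up to a factor of $n$ in the shortfall. The exact formulae of §\ref{sec:main} hold for every $n\ge2$.
\end{remark}

\section{Related literature}
\label{sec:related}

Our starting point is Escudé and Sinander's (2020) finding that strictness can be had at arbitrarily small cost. Fiat, Karlin, Koutsoupias and Vidali (2013) quantify strictness through strong convexity. Aggarwal, Gupta, Perlroth and Velegkas (2024) obtain nearly tight regret rates for a seller who faces learning bidders. These papers work within the class of truthful mechanisms, which Theorem \ref{thm:rates} shows to be a costly restriction under our belief-free criterion.

Balseiro, Besbes and Castro (2024) optimise against a single $\eps$-optimising buyer. Their buyer errs in the seller's \emph{favour}, and they determine the order of her gain up to logarithmic factors. Adverse errors by a single agent are studied by Voigt (2012) and by Camara, Hartline and Johnsen (2020). The usual safeguard against small incentive violations is a proportional discount, attributed to Nisan, which gives bounds of order $\sqrt\eps$ (Balcan, Blum, Hartline \& Mansour, 2005; see also Madarász \& Prat, 2017). Zhang (2026) computes revenue guarantees of given auction formats under a different weakening of rationality. We know of no earlier exact solution of the optimal auction problem under worst-case approximate equilibrium.

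Several of our tools have precedents. Yamashita (2015) bounds guarantees in undominated strategies using a chain of downward incentive constraints. The upper bound in Theorem \ref{thm:main} is an equilibrium counterpart, in which the tolerance determines the links of the chain. Transfers are used to eliminate unwanted exact equilibria by d'Aspremont, Crémer and Gérard-Varet (2005) and Whitmeyer (2026). The latter uses large side bets to pin down the frequencies of reports, as does Lemma \ref{lem:monitor}. With exact equilibrium, such devices make adverse equilibrium selection essentially costless; Theorems \ref{thm:main} and \ref{thm:exante} identify the cost that remains when $\eps>0$.

Without its premium, a premium auction is a priority auction of the kind studied by Blumrosen, Nisan and Segal (2007). They take the number of bids as given, and show that the loss is inverse-quadratic in it and that asymmetry helps. Here coarseness is derived from incentives. Devanur, Huang and Psomas (2016) show that Myerson's auction earns more when the distributions of bids shift upward. The proof of Theorem \ref{thm:premium} is a quantitative version of that monotonicity argument. Premia paid to losing bidders have a long history in practice; see Goeree and Offerman (2004).

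\appendix

\section{Proof of Theorem \ref{thm:premium}}
\label{app:premium}

Fix $\gamma>\eps$, small enough in case (a) to satisfy the inequality assumed of $\eps$. Let $\tau=\gamma$ in case (a) and $\tau=n\gamma$ in case (b). We shall construct a premium auction whose belief-free guarantee is at least $G(\tau)$. By Theorem \ref{thm:main}, $G$ is convex on $(0,\infty)$, hence continuous, so we may then let $\gamma\downarrow\eps$. The last claim in (b) follows from Theorem \ref{thm:main} and $M(R^1_{Q^1},\dots,R^n_{Q^n})\le M^\star$.

Take grids that attain $G(\tau)$. We may suppose that they consist of the kinks $q_k$ of their majorants, since deleting other points leaves $M$ unchanged. Use the prices $b_k=v(q_k)$ and the premium $\gamma$. Order the rungs by their slopes $\phi_k$, breaking ties by the agents' indices.

Let $k^i$ be agent $i$'s sincere rung and $\tilde k^i\ge k^i$ his actual rung. Let $m^i$ and $\tilde m^i\ge m^i$ be the lowest rungs with which he would win against the others' sincere and actual bids, respectively (infinite if there is none). Define
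\begin{gather*}
Y=\max_i\phi^i_{k^i},\qquad Z^i=\max_{j\ne i}\phi^j_{k^j},\\
d^i_k=\Pr\bigl(k^i<k\le\tilde k^i\bigr),\qquad
g^i_k=\E\bigl[(\phi^i_k-Z^i)\1_{\{m^i=k\}}\bigr]\qquad\text{for }k\ge1 .
\end{gather*}
Then $G(\tau)=\E Y-\tau\sum_iN(Q^i)$, and the expected premia total $\gamma\sum_iN(Q^i)+\gamma\sum_{i,k}d^i_k$. It is therefore enough to show that
\begin{equation}
\label{eq:goal}
\E(\text{price})-\E Y\ge\gamma\sum_{i,k}d^i_k .
\end{equation}

\emph{Step 1: $g^i_k\ge\tau$.} Consider the rule that treats agent $i$'s rung $k$ as rung $k-1$. It differs from the original rule only when $k^i=m^i=k$, so its expected virtual surplus is $\E Y-(q^i_k-q^i_{k+1})g^i_k$. Deleting $q^i_k$ from the grid does not change this virtual surplus, by \eqref{eq:parts}: the rule has $\Delta y^i_k=0$, and the majorant is unchanged at the other grid points. Deletion thus lowers $M$ by at most $(q^i_k-q^i_{k+1})g^i_k$, and it saves $\tau q^i_k$. Since the grids are optimal, $g^i_k\ge\tau$.

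\emph{Step 2: a proxy for the price.} Let $W=0$ if there is no sale. If $i$ wins, let $W=\phi^i_{k^i}$ if $k^i\ge\tilde m^i$, and $W=b^i_{\tilde m^i}$ otherwise. The identity $b_mq_m=\widehat{R_Q}(q_m)$ says that
\[
b^i_m=\E\bigl[\phi^i_{k^i}\bigm|k^i\ge m\bigr].
\]
Since $\tilde m^i$ is independent of $k^i$, it follows that $\E W=\E(\text{price})$.

It also follows that $b^i_m\ge\phi^i_m$. So if $i$ wins, then $W$ is at least $\phi^i_{k^i}$ and at least $\phi^i_{\tilde m^i}$, and the latter is at least $\phi^j_{\tilde k^j}$ for every $j\ne i$. Consequently $W\ge Y$ always, and $W\ge\phi^j_{m^j}$ for every agent $j$ (winner or not) with $m^j\le\tilde k^j$.

On the event $O^i_k=\{m^i=k,\ k^i<k\le\tilde k^i\}$, we have $Y=Z^i$ and $W\ge\phi^i_k$. By independence and Step 1,
\begin{equation}
\label{eq:gain}
\E\bigl[(W-Y)\1_{O^i_k}\bigr]\ge d^i_kg^i_k\ge\tau d^i_k .
\end{equation}

\emph{Step 3: case (b).} For fixed $i$, the events $O^i_k$ are disjoint, so $\E(W-Y)\ge n\gamma\sum_kd^i_k$. Averaging over $i$ gives \eqref{eq:goal}.

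\emph{Step 4: case (a).} Every price on agent $i$'s ladder is at least $r^i$. For otherwise, replacing $q^i_1$ by the smaller quantile $1-F^i(r^i)$ would weakly raise the majorant and strictly lower $N(Q^i)$, contrary to optimality.

With two agents, the event $O^i_k$ for $k\ge2$ implies that $i$'s rival would win under sincere bidding. These events are therefore disjoint across both $i$ and $k\ge2$, and are disjoint from the event $O=\{k^1=k^2=0\}$. On $O$, we have $Y=0$, and $W\ge\min_ir^i$ if anyone actually bids. Hence
\[
\E\bigl[(W-Y)\1_O\bigr]\ge\min_ir^i\cdot\min_iF^i(r^i)\cdot\max_id^i_1\ge\gamma\bigl(d^1_1+d^2_1\bigr),
\]
where $d^i_1=0$ if $i$'s ladder is empty. Adding \eqref{eq:gain} for all $i$ and $k\ge2$ gives \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{thm:rates}}
\label{app:rates}

Here $M^\star=\E\max_i\psi(t^i)^+$. Write
\[
\alpha=F^{n-2}f^2\psi'\qquad\text{and}\qquad\kappa=n^2(n-1)^2/24,
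\]
so that $C=\int_r^1[\frac{27}4\kappa\alpha(1-F)^2]^{1/3}$. We shall use the fact that
\begin{equation}
\label{eq:amgm}
\inf_{z>0}\,\bigl(u/z^2+u'z\bigr)=\bigl(\tfrac{27}4uu'^2\bigr)^{1/3}\qquad\text{for }u,u'\ge0 .
\end{equation}
Since $B\le G$, part (a) requires a lower bound on $M^\star-G$ and an upper bound on $M^\star-B$.

\subsection*{Part (a): lower bound}

Fix any grids, which we may suppose consist of kinks. Rank the agents by the slopes of their sincere rungs, breaking ties by index. Give the good to the top-ranked agent unless he is on rung $0$. By \eqref{eq:parts} with $g=R$, together with \eqref{eq:M}, the shortfall of $M$ from $M^\star$ is the expectation of the non-negative quantity $\max_i\psi(t^i)^+-\sum_i\psi(t^i)x^i$.

Partition $[r,1]$ into finitely many intervals $I$. Let $\alpha_I$ be the product of the minima over $I$ of $F^{n-2}$, $f^2$ and $\psi'$. Consider the disjoint events on which two given types lie in a given $I$ and all other types lie below $I$. They show that the shortfall is at least $\sum_I\alpha_I\sum_{i<j}D^{ij}_I$, where
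\[
D^{ij}_I=\int_I\int_I\bigl[\max\{t^i,t^j\}-\text{type of the higher-ranked of $i$ and $j$}\bigr]\dd t^i\dd t^j .
\]

Fix $I$, and translate it to $[0,h]$. Agent $i$'s prices cut it into pieces. Let $\bar t^i$ be the midpoint of the piece containing $t^i$, and let $u+e^i(u)$ be the Lebesgue measure of $\{t^i\in I:\bar t^i\le u\}$. On a piece of length $l$, the function $e^i$ vanishes at both ends, and has slope $-1$ apart from a jump at the midpoint. Integrating over the piece gives $\int ue^i=l^3/24$ and $\int(e^i)^2=l^3/12$. The ranking depends only on the pieces, so
\begin{align*}
D^{ij}_I&\ge\int_I\int_I\bigl[\max\{t^i,t^j\}-\max\{\bar t^i,\bar t^j\}\bigr]\dd t^i\dd t^j\\
&=\int_0^h\bigl[(u+e^i)(u+e^j)-u^2\bigr]\dd u
=\frac12\int_0^h(e^i+e^j)^2 .
\end{align*}

Let $z_I-1$ be the total number of pieces over all agents. Their lengths sum to $nh$. The function $\sum_ie^i$ is affine with slope $-n$ on each of at most $z_I$ intervals, and on such an interval of length $l$ its square integrates to at least $n^2l^3/12$. By Jensen's inequality,
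\begin{align*}
\sum_{i<j}D^{ij}_I&\ge\frac{n-2}2\sum_i\int(e^i)^2+\frac12\int\Bigl(\sum_ie^i\Bigr)^2\\
&\ge\frac{(n-2)n^3h^3+n^2h^3}{24z_I^2}=\frac{\kappa h^3}{z_I^2}.
\end{align*}

The interior of $I$ contains $z_I-n-1$ grid prices, counted agent by agent. Each contributes at least $q_I=\min_I(1-F)$ to $\sum_iN(Q^i)$. By Theorem \ref{thm:main} and \eqref{eq:amgm}, for a fixed partition,
\[
M^\star-G(\eps)\ge\eps^{2/3}\sum_I|I|\bigl(\tfrac{27}4\kappa\alpha_Iq_I^2\bigr)^{1/3}-O(\eps).
\]
Divide by $\eps^{2/3}$, let $\eps\to0$, and then refine the partition.

\subsection*{Part (a): upper bound}

Fix a continuous $w:[r,1]\to(0,\infty)$. For small $\eta>0$, choose prices
\[
r=b_1=\dots=b_n<b_{n+1}<\dots<b_L<1,\qquad b_m=1\ \text{ for }m>L,
\]
such that $b_{m+1}-b_m=(1+o(1))\eta/w(b_m)$ uniformly over $n\le m\le L$. (Cut $[r,1]$ into intervals on which $w$ has equal integrals.) Give \emph{label} $m\le L$, with price $b_m$, to agent $m$ modulo $n$. Higher labels have higher priority.

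\emph{Sincere bidding.} The good is sold iff some type is at least $r$. The winner pays his threshold type, so the expected price is the expected virtual value of the winner (Myerson, 1981).

The labels of any two agents alternate. So the lower type outbids the higher only if both lie in the same gap between consecutive prices of this pair, and the lower type owns the label at the gap's left end. Taken over all pairs, the gaps are the intervals $[b_m,b_{m+d})$ with $1\le d\le n-1$, each occurring once.

Consider the profiles at which the winner has the second-highest type. The gap $[b_m,b_{m+d})$ contributes at most $(\alpha(b_m)+o(1))(b_{m+d}-b_m)^3/6$ to the shortfall from $M^\star$. If the winner's type is lower still, then three types lie within $O(\eta)$ of each other, and such profiles contribute $O(\eta^3)$. Since $\sum_{d=1}^{n-1}d^3/6=\kappa$,
\begin{equation}
\label{eq:sincere}
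M^\star-\E(\text{sincere price})\le\Bigl(\kappa\int_r^1\frac\alpha{w^2}+o(1)\Bigr)\eta^2 .
\end{equation}
The expected number of rungs climbed is $\sum_m(1-F(b_m))=\bigl(\int_r^1(1-F)w+o(1)\bigr)/\eta$.

\emph{Overbidding.} Raising one bid never lowers the price. If the winner stays the same, then his lowest winning label weakly rises. If he is overtaken, then the new winner's lowest winning label exceeds the old winning bid.

Let $d_m$ be the probability that the owner of label $m$ bids at least $m$ although his sincere label is below $m$. For $m>n$, suppose that this happens, that the owner of $m-1$ has a type in $[b_{m-1},b_m)$, and that all other types are below $r$. Then the sincere price is at most $b_{m-1}$, and the actual price is at least $b_m$. This has probability $d_m(F(b_m)-F(b_{m-1}))F(r)^{n-2}$. For $m\le n$, the price rises from zero to at least $r$ with probability at least $d_mF(r)^{n-1}$.

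Integrating over price levels, overbidding raises the expected price by at least
\[
\frac{rF(r)^{n-1}}n\sum_{m\le n}d_m+F(r)^{n-2}\sum_{m>n}d_m(b_m-b_{m-1})\bigl(F(b_m)-F(b_{m-1})\bigr).
\]
This is at least a positive constant times $\eta^2\sum_md_m$. The extra premia cost $\gamma\sum_md_m$.

Now set $\eta=\eps^{1/3}$ and $\gamma=\eps+\eps^2$. For small $\eps$, overbidding cannot lower expected revenue, so
\[
\limsup_{\eps\to0}\frac{M^\star-B(\eps)}{\eps^{2/3}}\le\int_r^1\Bigl[\frac{\kappa\alpha}{w^2}+(1-F)w\Bigr].
\]
Let $w$ run through truncations from above of $(2\kappa\alpha/(1-F))^{1/3}$, which minimises the integrand. By \eqref{eq:amgm}, the right-hand side tends to $C$.

\subsection*{Part (b)}

On $[0,1]$, we have $R'=\psi\circ v$, and $R''$ is continuous and strictly negative. Write $\theta=1/\lambda\in(0,\infty]$. For $q\le1/(1+\theta)$, the slope $R_\lambda'(q)=\int_0^1R'(q+u\theta q)\dd u$ is decreasing in $q$ and in $\theta$. For larger $q$, it is non-positive. Hence $\phi_{R_\lambda}=(R_\lambda')^+$. This is decreasing in $\theta$, and is strictly below $R'$ on $(0,1-F(r))$. So $M(R_{\lambda^1},\dots,R_{\lambda^n})$ is at most $M^\star$, and approaches it only if every $\theta^i$ tends to zero.

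As $\theta\to0$, we have $\phi_{R_\lambda}(q)=\bigl(R'(q)+\frac12\theta qR''(q)+o(\theta)\bigr)^+$ uniformly in $q$. The largest of $0,R'(q^1),\dots,R'(q^n)$ is almost surely unique, and
\[
-\int_0^{1-F(r)}qR''(q)(1-q)^{n-1}\dd q=J .
\]
Dominated convergence therefore gives $M(R_{\lambda^1},\dots,R_{\lambda^n})=M^\star-(J/2+o(1))\sum_i\theta^i$. The result follows from Theorem \ref{thm:exante} and $\min_{\theta>0}(J\theta/2+\eps/\theta)=\sqrt{2J\eps}$.

\subsection*{Part (c): upper bound}

Use the labels of part (a), with $w=1$ and $\eta=\eps^{1/5}$. Ask for type reports, and proceed as follows.
\begin{itemize}[label=--]
\item With probability $1-2\eta^2$, run the auction on the reports' sincere labels, with no premium.
\item With probability $\eta^2$, draw a label $m\le L$ uniformly, and sell to its owner at price $b_m$ iff his report is at least $b_m$.
\item With probability $\eta^2$, use $X^i=t^i/n$ and $P^i=(t^i)^2/(2n)$.
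\end{itemize}
Each component is strategy-proof and individually rational, and collects non-negative payments. The last is strictly strategy-proof, so the mixture is too.

Let $d=\eps L/\eta^2=O(\eta^2)$. A type above $b_m+d$ who owns label $m$ and reports below $b_m$ loses more than $\eps$ under any belief. So each type $t$ almost surely reaches at least the sincere label of $t-d$. The price is increasing in the labels, and shifting the types by $d$ changes their joint distribution by $O(d)$ in total variation. By \eqref{eq:sincere}, the shortfall is $O(\eta^2)=O(\eps^{2/5})$.

\subsection*{Part (c): lower bound}

Let $(X,P)$ be strategy-proof and individually rational, with belief-free guarantee at least $M^\star-\Lambda$, where $\Lambda>0$. We write $\lesssim$ and $\gtrsim$ for inequalities up to positive constants that depend only on $n$ and $F$. We must show that $\Lambda\gtrsim\eps^{2/5}$, and may assume that $\Lambda$ is small. Fix $r<s_0<s_1<1$.

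Strategy-proofness implies that $X^j(\cdot,t^{-j})$ is increasing and that
\[
P^j(t)=P^j(0,t^{-j})+t^jX^j(t)-\int_0^{t^j}X^j(s,t^{-j})\dd s
\]
(Myerson, 1981). Individual rationality gives $P^j(0,t^{-j})\le0$. Truthful revenue is then $M^\star-\E D$, where
\[
D(t)=\max_j\psi(t^j)^+-\sum_j\psi(t^j)X^j(t)-\sum_jP^j(0,t^{-j})\ge0 .
\]
Truth-telling is $\eps$-undominated, so $\E D\le\Lambda$.

\emph{Step 1: there is a belief under which agent 1 has little at stake.} Let $\iota=(1-s_1)/3$. If $t^1\in[s_1,s_1+\iota]$ and $t^2\ge s_1+2\iota$, then $D(t)\gtrsim X^1(t)\ge X^1(s_1,t^{-1})$. So there is a profile $t^{-1}$ for which the increasing function $z=X^1(\cdot,t^{-1})$ satisfies $z(s_1)\lesssim\Lambda$. Against this profile, type $s$ loses at most $d\,(z(s)-z(s-d))$ by reporting $s-d$.

\emph{Step 2: revenue is sensitive to agent 1's report.} Let $\Pi(s)$, $y(s)$ and $\bar D(s)$ be the expectations of revenue, $X^1$ and $D$ when he reports $s$ and the others are truthful. The payment formula gives
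\[
\Pi(s)=\E\bigl[\max_j\psi(t^j)^+\bigm|t^1=s\bigr]-\bar D(s)+(s-\psi(s))\,y(s)-\int_0^sy .
\]
Let $\Pi_\star$ and $y_\star$ be the corresponding functions for Myerson's auction. On $[s_0,s_1]$, we have $y_\star=F^{n-1}$ and $\Pi_\star'(s)=(s-\psi(s))y_\star'(s)\gtrsim1$.

Let $t^1=s\in[s_0,s_1]$. The highest rival type is within $\sqrt\Lambda$ of $s$ with probability $\lesssim\sqrt\Lambda$. Otherwise, $D(t)\gtrsim\sqrt\Lambda\,\bigl|X^1(t)-\1_{\{s\text{ is highest}\}}\bigr|$. Hence $|y(s)-y_\star(s)|\lesssim\sqrt\Lambda+\bar D(s)/\sqrt\Lambda$. With the constant $\chi=\int_0^{s_0}(y-y_\star)$, it follows that
\begin{equation}
\label{eq:close}
\int_{s_0}^{s_1}|\Pi-\Pi_\star+\chi|\lesssim\sqrt\Lambda .
\end{equation}

\emph{Step 3: shading.} Fix a large constant $A$. Cut $[s_0,s_1]$ into equal blocks $[u,u+2h]$, where $A\sqrt\Lambda\le h\le2A\sqrt\Lambda$. By Step 1, there is a constant $A'$ such that at least half of the blocks are \emph{flat}, meaning that $z$ rises across them by at most $A'\Lambda h$.

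Let $m$ be the least positive integer for which $d=h/m$ satisfies $dA'\Lambda h\le\eps$. Let agent 1's type $s$ report $s-d$ if $s$ and $s-d$ lie in the same flat block and $\Pi(s-d)<\Pi(s)$. Let all other reports be truthful. By Step 1, these reports are $\eps$-undominated. Truthful revenue is at most $M^\star$, so the revenue lost through this shading is at most $\Lambda$. Thus
\[
\Lambda\gtrsim\sum_{\text{flat}}\int_{u+d}^{u+2h}\bigl[\Pi(s)-\Pi(s-d)\bigr]^+\dd s
\ge\frac1m\sum_{\text{flat}}\int_u^{u+h}\bigl[\Pi(s+h)-\Pi(s)\bigr]\dd s,
\]
where the second inequality splits a step of length $h$ into $m$ steps of length $d$.

With $\Pi_\star$ in place of $\Pi$, the last sum would be $\gtrsim h$, with a constant independent of $A$. By \eqref{eq:close}, the same is true for $\Pi$ once $A$ is large enough. Hence $\Lambda\gtrsim h/m=d$. For small $\Lambda$ this rules out $m=1$, since $h\ge A\sqrt\Lambda$. By minimality of $m$, we then have $d\ge\eps/(2A'\Lambda h)\gtrsim\eps/\Lambda^{3/2}$. It follows that $\Lambda^{5/2}\gtrsim\eps$. \qed

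\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Aggarwal, G., Gupta, A., Perlroth, A., \& Velegkas, G. (2024). Randomized truthful auctions with learning agents. arXiv:2411.09517.
\item d'Aspremont, C., Crémer, J., \& Gérard-Varet, L.-A. (2005). Unique implementation in auctions and in public goods problems. \emph{Recherches économiques de Louvain}.
\item Balcan, M.-F., Blum, A., Hartline, J. D., \& Mansour, Y. (2005). Mechanism design via machine learning. \emph{Proceedings of FOCS}.
\item Balseiro, S. R., Besbes, O., \& Castro, F. (2024). Mechanism design under approximate incentive compatibility. \emph{Operations Research}, 72. arXiv:2103.03403.
\item Blumrosen, L., Nisan, N., \& Segal, I. (2007). Auctions with severely bounded communication. \emph{Journal of Artificial Intelligence Research}, 28.
\item Bulow, J., \& Roberts, J. (1989). The simple economics of optimal auctions. \emph{Journal of Political Economy}, 97.
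\item Camara, M., Hartline, J. D., \& Johnsen, A. (2020). Mechanisms for a no-regret agent: Beyond the common prior. arXiv:2009.05518.
\item Devanur, N. R., Huang, Z., \& Psomas, C.-A. (2016). The sample complexity of auctions with side information. \emph{Proceedings of STOC}.
\item Escudé, M., \& Sinander, L. (2020). Strictly strategy-proof auctions. \emph{Mathematical Social Sciences}, 107. arXiv:1807.11864.
\item Fiat, A., Karlin, A. R., Koutsoupias, E., \& Vidali, A. (2013). Approaching utopia: Strong truthfulness and externality-resistant mechanisms. \emph{Proceedings of ITCS}. arXiv:1208.3939.
\item Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3.
\item Goeree, J. K., \& Offerman, T. (2004). The Amsterdam auction. \emph{Econometrica}, 72.
\item Jackson, M. O. (1992). Implementation in undominated strategies: A look at bounded mechanisms. \emph{Review of Economic Studies}, 59.
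\item Madarász, K., \& Prat, A. (2017). Sellers with misspecified models. \emph{Review of Economic Studies}, 84.
\item Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research}, 6.
\item Voigt, G. (2012). Contracting under asymmetric holding cost information in a serial supply chain with a nearly profit maximizing buyer. Working paper 16/2012, Otto-von-Guericke-Universität Magdeburg.
\item Whitmeyer, M. (2026). Principal revelations of the revelation principle. arXiv:2611.30612.
\item Yamashita, T. (2015). Implementation in weakly undominated strategies: Optimality of second-price auction and posted-price mechanism. \emph{Review of Economic Studies}, 82.
\item Zhang, L. (2026). Coarse revenue guarantee in first price auction and beyond. arXiv:2610.24901.
\end{list}

\end{document}
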